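# Lower Bounds and an Exceptional Rate $n^{-4}$ in the Normal Approximation of the Robbins–Monro Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how close to a normal law the Robbins–Monro process $X_{n+1}=X_n-\frac an(f(X_n)-V_n)$ can be. The errors are i.i.d., and errors and starting value have all moments. The function $f$ is quasi-linear, with lower slope above $1/(2a)$, and has Taylor expansions of all orders at its zero $\vartheta$. Let $r\ge2$ be the first index at which $f^{(r)}(\vartheta)$ or the $(r+1)$th cumulant of the errors is non-zero. If $r\ne3$, the Kolmogorov distance from $X_n-\vartheta$ to the centered normal laws is at least of order $n^{-(r-1)/2}$. If $r=3$, the non-linearity of $f$ and the non-normality of the errors can cancel each other. The distance is nevertheless at least of order $n^{-4}$, and at least of order $n^{-3}$ if $af'(\vartheta)>(22-\sqrt{34})/9$. For every value $af'(\vartheta)>3/2$ we construct a process attaining the respective bound. In this class of processes, the analogue of Ibragimov's converse theorem with remainder $o(n^{-j/2})$ is therefore true for $j=1$, false for $2\le j\le7$, and true again for $j\ge8$.

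**Key words:** stochastic approximation, Robbins–Monro procedure, Edgeworth expansion, lower bound, converse theorem.

**Mathematics Subject Classification:** 62L20, 60F05.

## 1. INTRODUCTION

This paper determines how far cancellation in the Edgeworth expansion of the Robbins–Monro (R–M) process can go.

The procedure of Robbins and Monro [10] locates the zero $\vartheta$ of a function $f$ from noisy values by the recursion
$$X_{n+1}=X_n-\frac an\big(f(X_n)-V_n\big).$$
Put $\sigma_n^2=\operatorname{var}X_n$. Asymptotic normality goes back to Chung [3] and Sacks [11], and the Berry–Esseen rate $n^{-1/2}$ to Renz [9]. For i.i.d. errors and $af'(\vartheta)>3/2$, Dippon [5, 6] proved under moment and regularity conditions that
$$P\Big(\frac{X_n-\vartheta}{\sigma_n}\le x\Big)=\Phi(x)+\frac{p_1(x)\phi(x)}{\sqrt n}+\frac{p_2(x)\phi(x)}{n}+o\Big(\frac1n\Big).$$

For sums of i.i.d. variables, the Edgeworth expansion has a converse due to Ibragimov [8]. If all moments exist, a normal approximation error $o(n^{-j/2})$ forces the cumulants of orders $3,\dots,j+2$ to vanish. The coefficients in [6] suggest that the R–M process behaves differently. In $p_2$, the kurtosis of the errors and $f'''(\vartheta)$ enter with opposite signs, so a non-linear process with non-normal errors can have $p_1=p_2=0$. Each further term of the expansion brings a new derivative of $f$ and a new cumulant. How small can the remainder be made?

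We show that, for smooth $f$ and errors with all moments, the answer is $n^{-4}$. This rate is attained for $3/2<af'(\vartheta)\le\lambda_*$, where
$$\lambda_*=\frac{22-\sqrt{34}}9=1.7965\ldots,$$
and the best rate for larger gains is $n^{-3}$ (Theorems 5 and 6). If the process first departs from the linear normal model at any other order, the first correction cannot be cancelled (Theorem 4). This settles for which $j$ Ibragimov's theorem carries over (Corollary 8). Arbitrary centering is treated in Proposition 9.

Recent lower bounds in stochastic approximation exhibit particular models for which normal approximation is slow. See [13] for last iterates, [2] for averaged iterates, [12] for constant steps, and also [7]. We bound the error from below for *every* process in the class, and are not aware of an earlier result of this kind. The proofs do not use the expansions of [5, 6].

**Some Notation.** $N$ is a standard normal variable with distribution function $\Phi$ and density $\phi$. The monic Hermite polynomials are $H_k$, and $\kappa_k(Y)$ is the $k$th cumulant of $Y$. The coefficient of $t^i$ in a formal power series $F$ is $[t^i]F$. The constants $C,M$ may change from line to line.

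## 2. LOWER BOUNDS FOR THE ROBBINS–MONRO PROCESS

The first two conditions are those of [6], with all moments and all derivatives required.

**Condition 1** (The process). *The errors $V,V_1,V_2,\dots$ are i.i.d. with $EV=0$ and $EV^2=\sigma^2>0$. The starting value $X_1$ is independent of them. Both $V$ and $X_1$ have moments of all orders, and $(X_n)$ follows the above recursion with some $a>0$.*

**Condition 2** (The regression function). *The function $f$ is measurable, $f(\vartheta)=0$, and $K_1\le f(x)/(x-\vartheta)\le K_2$ for $x\neq\vartheta$, where $aK_1>1/2$. There are numbers $A=A_1,A_2,\dots$ such that, for every $J$,*
$$f(x)=\sum_{j=1}^J\frac{A_j}{j!}(x-\vartheta)^j+O(|x-\vartheta|^{J+1}).$$

The third condition is used only for upper bounds.

**Condition 3** (Global smoothness). *The function $f$ has bounded derivatives of all orders $\ge1$, and $V$ is the sum of a non-degenerate normal variable and an independent variable.*

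The order at which the process departs from the linear normal model is
$$r=\inf\{j\ge2:\ A_j\ne0\ \text{ or }\ \kappa_{j+1}(V)\ne0\}.$$
Write $d_n(\mu,\tau)=\sup_x|P((X_n-\mu)/\tau\le x)-\Phi(x)|$ and
$$D_n=d_n(\vartheta,\sigma_n),\qquad \Delta_n=\inf_{\tau>0}d_n(\vartheta,\tau),\qquad \Delta_n^*=\inf_{\mu\in\mathbb R,\ \tau>0}d_n(\mu,\tau).$$
Thus $\Delta_n^*\le\Delta_n\le D_n$.

**Theorem 4.** *Assume Conditions 1 and 2, $r<\infty$ and $r\ne3$. Then*
$$\liminf_{n\to\infty} n^{(r-1)/2}\Delta_n>0.$$
*If also Condition 3 holds and $aA>r/2$, then $D_n=O(n^{-(r-1)/2})$.*

**Theorem 5.** *Assume Conditions 1 and 2 and $r=3$. Then*
$$\liminf_{n\to\infty}n^4\Delta_n^*>0.$$
*If $aA>\lambda_*$, then even $\liminf n^3\Delta_n^*>0$.*

**Theorem 6.** *Let $a,A>0$ with $aA>3/2$ be given, and let $X_1$ be symmetric about $\vartheta$ with all moments finite. There are $f$ and $V$ satisfying Conditions 1–3 with $f'(\vartheta)=A$, $r=3$, $A_3\ne0$ and $\kappa_4(V)\ne0$, such that*
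$$D_n=\begin{cases}O(n^{-4})&\text{if } aA\le\lambda_*,\\ O(n^{-3})&\text{if } aA>\lambda_*.\end{cases}$$

**Remark 7.** (a) *An example.* For $a=1$, $A=7/4$ and $\vartheta=0$, one can take
$$f(x)=\tfrac74x+\tfrac3{32}x^3+\tfrac{27}{1280}x^5+\tfrac{81}{14336}x^7$$
near zero, and symmetric errors with $\kappa_2=\frac52$, $\kappa_4=\frac94$, $\kappa_6=\frac{243}{16}$, $\kappa_8=\frac{3645}{16}$. With $f$ continued as in the proof, $D_n$ has exact order $n^{-4}$. If instead only $f$ is made linear, or only the errors are made normal, then $D_n$ is at least of order $1/n$, by (6) below with $S=2$.

(b) *Why $r=3$ is exceptional.* A term of degree $r$ in $f$ affects the cumulants of orders $r+1,r-1,\dots$ of the normalized process at the same rate. The errors can compensate only the first of these. For $r=3$ the second is the variance, which the normalization absorbs.

(c) *Confidence intervals.* The largest coverage error of the intervals $(X_n-\tau\Phi^{-1}(\alpha),\infty)$ over $0<\alpha<1$ is $d_n(\vartheta,\tau)$. The lower bounds therefore apply to the one-sided intervals of [6], with any deterministic scale in place of $\sigma_n$.

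(d) *Small gains.* Theorem 6 covers the whole range of gains for which the two-term expansion of [6] is proved. For $aA\le3/2$ we do not claim that Theorem 5 is sharp.

**Corollary 8.** *Let $j\in\mathbb N$. The implication*
$$\Delta_n=o(n^{-j/2})\ \Longrightarrow\ A_2=\dots=A_{j+1}=0\ \text{ and }\ \kappa_3(V)=\dots=\kappa_{j+2}(V)=0$$
*holds for all processes satisfying Conditions 1 and 2 if and only if $j=1$ or $j\ge8$.*

Removing the bias does not allow unlimited cancellation either.

**Proposition 9.** *Assume Conditions 1 and 2. If $4\le r<\infty$, then $\liminf n^{(r-1)/2}\Delta_n^*>0$. If $r=2$, then $\liminf n^{13/2}\Delta_n^*>0$. Consequently, if $\Delta_n^*$ decreases faster than every power of $n$, then $V$ is normal and $A_j=0$ for all $j\ge2$.*

**Remark 10.** We do not know the best exponent for $\Delta_n^*$ when $r=2$.

## 3. PROOFS

We first show that the distances are governed by cumulants. We then apply one step of the recursion to a normal variable and require the result to be nearly normal. The first three orders in $1/n$ give a formula for the error cumulants, a Riccati equation for $f'$, and an algebraic relation that can hold only to finite order.

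Put $\lambda=aA$, $\nu=\lambda-\frac12>0$ and $\tau_0=a\sigma/\sqrt{2\nu}$. Replace $X_n$ by $(X_n-\vartheta)/\tau_0$, and set $g(x)=af(\vartheta+\tau_0x)/\tau_0$ and $U_n=aV_n/\tau_0$. Then
$$X_{n+1}=X_n-\tfrac1n\big(g(X_n)-U_n\big),\qquad EU^2=2\nu .$$
Neither $r$ nor the distances change. The Taylor coefficients of $g$ are denoted by $g_1=\lambda,g_2,\dots$

Let $Z_n=\sqrt nX_n$ and $\rho_n=1-\nu/n$. For every $J\ge2$,
$$\begin{aligned}Z_{n+1}&=\sqrt{1+1/n}\,\big(Z_n-n^{-1/2}g(n^{-1/2}Z_n)+n^{-1/2}U_n\big)\\&=\rho_nZ_n+\frac{U_n}{\sqrt n}+\sum_{j=3}^J\frac{\pi_j(Z_n,U_n)}{n^{j/2}}+O\Big(\frac{(1+|Z_n|+|U_n|)^M}{n^{(J+1)/2}}\Big)\end{aligned}\tag{1}$$
with polynomials $\pi_j$. Write $T_n^g\varphi(z)=E[\varphi(Z_{n+1})\mid Z_n=z]$. Since $H_k''-zH_k'=-kH_k$,
$$T_n^gH_k=\Big(1-\frac{k\nu}n\Big)H_k+\sum_{j=3}^J\frac{R_{k,j}}{n^{j/2}}+O\Big(\frac{(1+|z|)^M}{n^{(J+1)/2}}\Big).\tag{2}$$
The polynomials $R_{k,j}$ depend on $g$ only through its Taylor coefficients. Formula (2) also holds when $g$ is a polynomial.

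We use Chung's lemma [3] in the following form. If $y_n\ge0$ and $y_{n+1}\le(1-\kappa/n+O(n^{-2}))y_n+O(n^{-1-\gamma})$ with $\kappa>\gamma\ge0$, then $y_n=O(n^{-\gamma})$.

Call a sequence *expandable* if, for every $L$, it equals a finite linear combination of terms $n^{-\gamma}\log^jn$ ($\gamma\in\mathbb R$, $j\in\mathbb N_0$) up to $O(n^{-L})$. Such expansions may be multiplied and differenced term by term. In particular, for an expandable sequence,
$$\liminf n^\gamma|y_n|=0\quad\Longrightarrow\quad y_n=o(n^{-\gamma}),\quad y_{n+1}-y_n=o(n^{-\gamma-1}).\tag{3}$$

**Lemma 11.** *Every moment of $Z_n$ is bounded, with a bound depending on $g$ only through $aK_1$ and $aK_2$. It is expandable, and it differs from the corresponding moment of $N$ by $O(n^{-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* For $n\ge aK_2$, the first line of (1) and $EU=0$ give
$$EZ_{n+1}^{2k}\le(1+1/n)^k(1-aK_1/n)^{2k}EZ_n^{2k}+Cn^{-1}(1+EZ_n^{2k-2}).$$
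Boundedness follows by induction on $k$. By (2) and Chung's lemma, $EH_k(Z_n)=O(n^{-\varepsilon})$ for $k\ge1$ and $0<\varepsilon<\min(\nu,\frac12)$.

For large $n$, a solution of $y_{n+1}=(1-\kappa/n)y_n+w_n/n$ has the form
$$y_n=\Pi_n\Big(C+\sum_{n_0\le i<n}\frac{w_i}{i\,\Pi_{i+1}}\Big),\qquad\Pi_n=\frac{\Gamma(n-\kappa)}{\Gamma(n)}.$$
By Stirling's series and the Euler–Maclaurin formula, an expansion of $w_n$ with error $O(n^{-L})$ yields one of $y_n$ with error $O(n^{-L}\log n)$. Suppose all $EH_k(Z_n)$ have expansions with error $O(n^{-L})$, as they do for $L=0$. Then (2) gives expansions with error $O(n^{-L-1/4})$. Iteration completes the proof. □

In the next two lemmas, $y_n(t)=\mathcal O(\epsilon_n)$ means that $|y_n(t)|\le C\epsilon_n(1+|t|)^Me^{t^2/2}$ for all real $t$ and large $n$. Put
$$h_n(t)=e^{t^2/2}Ee^{\mathrm itZ_n},\qquad\text{so that}\qquad h_n^{(k)}(0)=\mathrm i^kEH_k(Z_n).$$

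**Lemma 12.** *For each $L\in\mathbb N$ and all sufficiently large $k$, $h_n^{(k)}=\mathcal O(n^{-L})$.*

*Proof.* By Lemma 11, all derivatives of $h_n$ are $\mathcal O(1)$. In $h_{n+1}(t)$, expand $\exp(\mathrm it(Z_{n+1}-\rho_nZ_n))$ by Taylor's formula and (1), and integrate over $U_n$. Also expand $\exp((1-\rho_n^2)t^2/2)$. The terms $\mp\nu t^2/n$ of these two expansions cancel. Since $e^{u^2/2}E[Z_n^le^{\mathrm iuZ_n}]=(-\mathrm i)^l(\partial_u-u)^lh_n(u)$, we obtain
$$h_{n+1}(t)=h_n(\rho_nt)+n^{-3/2}\sum_{l=0}^dB_{l,n}(t)\,h_n^{(l)}(\rho_nt)+R_n(t).$$
Here $d$ depends on $L$, the $B_{l,n}$ are polynomials of degree at most $d$ with bounded coefficients, and every derivative of $R_n$ is $\mathcal O(n^{-1-L})$.

Suppose $h_n^{(l)}=\mathcal O(n^{-\gamma})$ for all $l\ge l_0$, where $\gamma+\frac12\le L$. Take $k\ge l_0+d$ with $k\nu>L$ and differentiate $k$ times. Only derivatives of $h_n$ of orders $k-d,\dots,k+d$ occur. For large $M$, the numbers $y_n=\sup_t|h_n^{(k)}(t)|(1+|t|)^{-M}e^{-t^2/2}$ therefore satisfy
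$$y_{n+1}\le\rho_n^ky_n+Cn^{-3/2-\gamma}.$$
Hence $h_n^{(k)}=\mathcal O(n^{-\gamma-1/2})$. Starting from $\gamma=0$, apply this step $2L$ times. □

Part (b) of the next lemma interpolates between a weak estimate and a smoothness bound, an idea used for instance in [1].

**Lemma 13.** (a) *For all $k\ge3$ and $L$,*
$$\kappa_k(Z_n)=O(\Delta_n^*+n^{-L}),\qquad EZ_n=O(\Delta_n+n^{-L}).$$
(b) *If Condition 3 holds and $\kappa_k(Z_n)=O(n^{-\gamma})$ for every $k\ne2$, then $D_n=O(n^{-\gamma})$.*

*Proof.* By Lemma 11, $Z_n$ converges in law to $N$. Let $Y_n$ be normal variables whose Kolmogorov distance $\delta_n$ from $Z_n$ tends to zero. Their moments are bounded too, so the two distribution functions differ by at most $C\delta_n^{1/2}(1+|x|)^{-3}$. Thus
$$e_n:=|EY_n|+|\operatorname{var}Y_n-1|=O(\delta_n^{1/2}+n^{-\varepsilon}).$$
The function $\tilde h_n(t)=e^{t^2/2}Ee^{\mathrm itY_n}$ satisfies $\tilde h_n^{(K)}=\mathcal O(e_n^{K/2})$. Let $W_n$ be the Taylor polynomial of degree $K-1$ of $h_n-\tilde h_n$ at zero.

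(a) For large $K$, Lemma 12 gives $h_n-\tilde h_n=W_n+O(\delta_n+n^{-L})$ on $[-1,1]$. For $w\in C_c^\infty(-1,1)$ there is a Schwartz function $\varphi$ with
$$\int w\,(h_n-\tilde h_n)=E\varphi(Z_n)-E\varphi(Y_n)=O(\delta_n).$$
Choosing functions $w$ dual to $1,t,\dots,t^{K-1}$ shows that the coefficients of $W_n$ are $O(\delta_n+n^{-L})$. So are the differences between the cumulants of $Z_n$ and $Y_n$ of order below $K$. Now let $Y_n$ attain the infimum in $\Delta_n^*$, respectively $\Delta_n$, up to $n^{-L}$.

(b) Let $Y_n$ be centered with the variance of $Z_n$, so that $e_n=O(n^{-\varepsilon})$. For large $K$,
$$|Ee^{\mathrm itZ_n}-Ee^{\mathrm itY_n}|\le e^{-t^2/2}|W_n(t)|+Cn^{-\gamma-1}|t|^K(1+|t|)^M,$$
where $W_n(0)=0$ and the coefficients of $W_n$ are $O(n^{-\gamma})$. In the inversion bound
$$D_n\le\int|Ee^{\mathrm itZ_n}-Ee^{\mathrm itY_n}|\,\frac{dt}{|t|},$$
the range $|t|\le n^{1/(K+M)}$ thus contributes $O(n^{-\gamma})$. It remains to show that $|Ee^{\mathrm itZ_n}|\le C_j|t|^{-j}$ for every $j$ and large $n$.

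Write the normal component of $U_k$ as $\varsigma N_k$ with $\varsigma>0$. Let $I=\{k:n/2\le k<n\}$ and $\zeta=|I|^{-1/2}\sum_{k\in I}N_k$. The variable $\zeta$ is standard normal and independent of the $N_k-\zeta|I|^{-1/2}$, $k\in I$. Condition on the latter and on all remaining input variables. Differentiation in $\zeta$ gives
$$\partial X_{k+1}=\big(1-g'(X_k)/k\big)\partial X_k+\varsigma k^{-1}|I|^{-1/2},\qquad k\in I,$$
with initial value zero. For large $n$, products of the factors $1-g'(X_k)/k$ over subintervals of $I$ lie between two positive constants. Hence $\partial Z_n$ is bounded below by a positive constant. By the chain rule and induction, $\partial^jX_k=O(n^{-j/2})$ with non-random constants. Integrating by parts $j$ times in $\zeta$ gives the claim. □

We turn to the effect of one step on a normal law. Let $G$ be a polynomial, $p=G'$, and $\Lambda(t)=\sum_k\kappa_k(U)t^k/k!$. Given bounded sequences $\mu_n$ and $v_n>0$, let $\xi_n$ be normal with mean $\mu_n$ and variance $v_n/n$, independent of $U$. Put $\xi_n'=\xi_n-(G(\xi_n)-U)/n$, and define the formal series $F_n$ by
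$$tF_n(t)=\sum_{k\ge1}\frac{(nt)^k}{k!}\big(\kappa_k(\xi_n')-\kappa_k(\xi_{n+1})\big).\tag{4}$$
Tilting the law of $\xi_n$ by $e^{nt\xi_n}$ moves its mean to $u=\mu_n+tv_n$. Hence, as formal series in $t$,
$$\log Ee^{nt\xi_n'}-\log Ee^{nt\xi_n}=\Lambda(t)+\log E\exp\big(-tG(u+\sqrt{v_n/n}\,N)\big).$$
We apply the expansion
$$\log Ee^{\psi(u+\sqrt\tau N)}=\psi+\tfrac\tau2(\psi''+\psi'^2)+\tfrac{\tau^2}8(\psi''''+4\psi'\psi'''+2\psi''^2+4\psi'^2\psi'')+O(\tau^3)$$
to $\psi=-tG$. Coefficientwise, and with $G,p,p',\dots$ evaluated at $u$, this gives
$$\begin{aligned}F_n(t)={}&\frac{\Lambda(t)}t-G+\frac{v_n}{2n}(tp^2-p')+\frac{v_n^2}{8n^2}\big(4tpp''+2tp'^2-4t^2p^2p'-p'''\big)\\&-n(\mu_{n+1}-\mu_n)-\frac{tn^2}2\Big(\frac{v_{n+1}}{n+1}-\frac{v_n}n\Big)+O(n^{-3}).\end{aligned}\tag{5}$$

**Lemma 14.** *Suppose $\liminf n^{S/2}\Delta_n^*=0$ for some $S\in\mathbb N$. Let $G$ be the Taylor polynomial of $g$ of degree $S+2$, and let $\mu_n=EX_n$ and $v_n=\operatorname{var}Z_n$. Then*
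$$[t^i]F_n=o(n^{(i-1-S)/2})\qquad\text{for every } i\ge0.$$
*If $r\le S+1$, then*
$$\kappa_{r+1}(U)=(r+1)!\,g_r\ne0.\tag{6}$$

*Proof.* By Lemmas 11 and 13(a), implication (3) applies to $\kappa_k(Z_n)$ for $k\ge3$, with $\gamma=S/2$. Therefore, for all $k\ge1$,
$$\kappa_k(\sqrt nX_{n+1})-\kappa_k(\sqrt nX_n)=\kappa_k(\sqrt n\xi_{n+1})-\kappa_k(\sqrt n\xi_n)+o(n^{-1-S/2}).$$
Replacing $g$ by $G$ in the $n$th step changes the left side by $O(n^{-2-S/2})$. The left side then equals $n^{-k/2}\kappa_k(U)$ plus $1/n$ times a polynomial, with bounded coefficients, in finitely many moments of $Z_n$. These moments differ from those of $\sqrt n\xi_n$ by $o(n^{-S/2})$. So the left side also equals
$$\kappa_k(\sqrt n\xi_n')-\kappa_k(\sqrt n\xi_n)+o(n^{-1-S/2}).$$
Subtracting, and using (4) with $k=i+1$, proves the first claim.

Letting $n\to\infty$ in (5) now gives $\Lambda(t)/t-G(t)+t/2=O(t^{S+2})$. The coefficient of $t^r$ and the definition of $r$ yield (6). □

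From now on $q=G'-1$ and $q_0=q(0)=\lambda-1$.

**Lemma 15.** *Let $\mu_n,v_n$ be expandable, with*
$$\mu_n=\frac{\alpha_1}n+\frac{\alpha_2}{n^2}+o(n^{-2}),\qquad v_n=1+\frac{\beta_1}n+\frac{\beta_2}{n^2}+o(n^{-2}).\tag{7}$$
*Put $c=2-2\beta_1$. Then $F_n=F^{(0)}+F^{(1)}/n+F^{(2)}/n^2+o(n^{-2})$, where*
$$F^{(0)}=\Lambda(t)/t-G(t)+t/2,\qquad 2F^{(1)}=tq(q+c)-2\alpha_1q-q'.$$
*If $F^{(1)}=O(t^S)$, then $F^{(2)}=tP(q(t))+Q(q(t))+O(t^{S-2})$, where*
$$\begin{aligned}P(q)&=-\tfrac18q(q+c)(2q+c)-(\beta_2-\beta_1^2)(q-\tfrac12)+\tfrac18c^2,\\ Q(q)&=\alpha_1\big(\tfrac34q^2+(1-\tfrac c4)q-1\big)-\alpha_2(q-1).\end{aligned}$$

*Proof.* Insert (7) in (5) and expand about $u=t$. The last two explicit terms of (5) contribute
$$\frac t2+\frac1n\Big(\alpha_1+t\big(\beta_1-\tfrac12\big)\Big)+\frac1{n^2}\Big(2\alpha_2-\alpha_1+\frac t2(1-3\beta_1+3\beta_2)\Big).$$
This gives $F^{(0)}$ and $F^{(1)}$. With $w=tp-\alpha_1-\beta_1t=t(q+c/2)-\alpha_1$, it also gives
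$$\begin{aligned}F^{(2)}={}&-\tfrac12w^2q'+\tfrac12wq''-\tfrac18q'''+\tfrac14tq'^2\\&+\tfrac{\beta_1}2(tp^2-q')-(\alpha_2+\beta_2t)p+2\alpha_2-\alpha_1+\tfrac t2(1-3\beta_1+3\beta_2).\end{aligned}$$
Differentiating $F^{(1)}=O(t^S)$ twice shows that, modulo $t^{S-2}$,
$$q''=q(q+c)+2wq',\qquad q'''=2(2q+c)q'+2tq'^2+2wq(q+c)+4w^2q'.$$
The first line of $F^{(2)}$ therefore reduces to $\frac14wq(q+c)-\frac14(2q+c)q'$. Substituting $w$ and $q'=tq(q+c)-2\alpha_1q$ gives the result. □

**Lemma 16.** *In the setting of Lemma 14, let either $r=3$ and $S\ge6$, or $r=2$ and $S=13$. Then (7) holds and*
$$F^{(0)}=O(t^{S+2}),\qquad F^{(1)}=O(t^S),\qquad tP(q(t))+Q(q(t))=O(t^{S-2}).\tag{8}$$

*Proof.* By Lemma 14, the expansion of $[t^i]F_n$ has no term $n^{-\gamma}\log^jn$ with $i+2\gamma\le S+1$. So (8) follows from (7) and Lemma 15.

Suppose (7) fails. Among the terms of $\mu_n$ and $v_n-1$ that are not integer powers of $n$, let $n^{-\gamma}\log^jn$ be the largest. Then $0<\gamma\le2$. Denote its two coefficients by $(\alpha,\beta)\ne(0,0)$. By (5), its coefficient in $F_n$ is $-p(t)(\alpha+\beta t)+\gamma\alpha+\frac12(1+\gamma)\beta t$. Hence
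$$q(t)(\alpha+\beta t)=(\gamma-1)(\alpha+\beta t/2)+O(t^{S-2}).\tag{9}$$
If $\alpha\beta(\gamma-1)=0$, then $q(t)=q_0+O(t^3)$, contrary to (6). Otherwise $\gamma=\lambda$ and $q'(0)\ne0$, so $r=2$ and $S=13$.

In this remaining case every term of $\mu_n$ and $v_n-1$ has exponent above $1/2$. Products of such terms have exponents above $1$. The largest term $n^{-1}\log^jn$ with $j\ge1$, if there were one, would therefore satisfy (9) with $\gamma=1$, which we have excluded. Thus the coefficient of $1/n$ in $F_n$ is still $F^{(1)}$, where $\alpha_1,\beta_1$ are the coefficients of $1/n$ in $\mu_n,v_n$.

It follows that $\tilde q(t)=q_0(\alpha+\beta t/2)/(\alpha+\beta t)$ satisfies
$$\tilde q'=\tilde q\,\big(t(\tilde q+c)-2\alpha_1\big)+O(t^{10}).$$
After multiplication by $(\alpha+\beta t)^2$, both sides are polynomials of degree at most three, so the equation holds exactly. This is impossible at the simple zero $t=-2\alpha/\beta$ of $\tilde q$. □

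*Proof of Theorem 4.* Let $r\ge4$ and suppose $\liminf n^{(r-1)/2}\Delta_n^*=0$. Lemma 14 with $S=r-1$ gives $g_r\ne0$ and $[t^{r-2}]F_n=o(1/n)$. In (5) we have $\kappa_{r-1}(U)=0$ and
$$[t^{r-2}]G(\mu_n+tv_n)=O(\mu_n^2)=o(1/n),\qquad [t^{r-2}]\big(tp(t)^2-p'(t)\big)=-r(r-1)g_r.$$
Hence $[t^{r-2}]F_n=-r(r-1)g_r/(2n)+o(1/n)$, a contradiction.

Let $r=2$ and suppose $\liminf\sqrt n\Delta_n=0$. Lemma 14 with $S=1$ gives $g_2\ne0$ and $[t^0]F_n=o(1/n)$. By Lemma 13(a) and (3), both $\mu_n$ and $n(\mu_{n+1}-\mu_n)$ are $o(1/n)$. Then (5) gives $[t^0]F_n=-g_2/n+o(1/n)$, again a contradiction.

For the upper bound, $g(x)=\lambda x+O(|x|^r)$, and $n^{-k/2}\kappa_k(U)=O(n^{-(r+1)/2})$ for $k\ne2$. For these $k$, the first line of (1) yields
$$\kappa_k(Z_{n+1})=\big(1-k\nu/n+O(n^{-2})\big)\kappa_k(Z_n)+O(n^{-(r+1)/2}).$$
Since $\nu>(r-1)/2$, Chung's lemma and Lemma 13(b) complete the proof. □

*Proof of Theorem 5.* Suppose $\liminf n^{S/2}\Delta_n^*=0$ with $S=6$ or $S=8$, so that (8) holds. The first two coefficients of $F^{(1)}$ give
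$$-2\alpha_1q_0=q'(0)=0,\qquad q_0(q_0+c)=q''(0)=6g_3\ne0.$$
Thus $q_0\ne0$ and $\alpha_1=0$. Up to $O(t^{S+1})$, $q$ is then the even solution of $q'=tq(q+c)$. With $b=q_0(q_0+c)$ and $d=2q_0+c$, this solution is
$$q(t)=q_0+\frac b2t^2+\frac{bd}8t^4+\frac{b(d^2+2b)}{48}t^6+\cdots.\tag{10}$$
The odd part of the last relation in (8) gives $P(q_0)=P'(q_0)=0$. If $S=8$, it also gives $P''(q_0)=0$.

Put $\eta=(q_0+c)/q_0$. Direct calculation shows that
$$16\big(P(q_0)-(q_0-\tfrac12)P'(q_0)\big)=q_0^2\big(\eta^2+(6q_0-8)\eta+2q_0+1\big).\tag{11}$$
Therefore
$$\eta^2+(6q_0-8)\eta+2q_0+1=0.\tag{12}$$
The discriminant is $4(9q_0^2-26q_0+15)$. So either $q_0\le(13-\sqrt{34})/9=\lambda_*-1$, or $q_0\ge(13+\sqrt{34})/9>2$.

We show that no error distribution fits the second alternative. From $F^{(0)}=O(t^8)$ and (10), the odd cumulants of $U$ up to order seven vanish, and
$$\kappa_2=2q_0+1,\qquad\kappa_4=4b,\qquad\kappa_6=18bd,\qquad\kappa_8=120b(d^2+2b).\tag{13}$$
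Put $\ell=q_0/(2q_0+1)$, $y=b/\kappa_2^2=\ell^2\eta$ and $z=d/\kappa_2=\ell+y/\ell$. The standardized moments of $U$ are
$$m_4=3+4y,\qquad m_6=15+60y+18yz,\qquad m_8=105+840y+800y^2+504yz+120yz^2.$$
By the Cauchy–Schwarz inequality, the following numbers are non-negative:
$$\begin{aligned}I_1&=m_4-1=2+4y,\\ I_2&=m_6-m_4^2=6+36y+18yz-16y^2,\\ I_3&=\tfrac14\big((m_4-1)(m_8-m_4^2)-(m_6-m_4)^2\big)\\&=12+168y+424y^2+784y^3+144yz+yz^2(60+39y).\end{aligned}\tag{14}$$

Let $q_0>2$. Then $\ell>2/5$, and (12) gives $-\eta>(2q_0+1)/(6q_0-8)$. Thus
$$x:=-y>\frac{q_0^2}{(2q_0+1)(6q_0-8)}>\frac1{12},\qquad z\ge\frac25-\frac52x .$$
From $I_1\ge0$ we get $x\le\frac12$, and consequently
$$I_2\le6-43x+29x^2,\qquad I_3\le12-225x+784x^2.$$
Both bounds are convex in $x$. The first is negative at $x=\frac16$ and $x=\frac12$, and the second at $x=\frac1{12}$ and $x=\frac16$. So $I_2<0$ or $I_3<0$, a contradiction.

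Hence $\lambda\le\lambda_*$. With $S=6$ this proves the second assertion. If $S=8$, then $P''(q_0)=0$ means $\eta=-1$, and (12) gives $q_0=5/2$. This has just been excluded, which proves the first assertion. □

*Proof of Theorem 6.* We construct $g$ and $U$ with $EU^2=2\nu$, and set $f(x)=g(x-\vartheta)/a$ and $V=U/a$. Note that $q_0>\frac12$. If $\lambda\le\lambda_*$, the roots of (12) are real and positive. Let $\eta$ be one of them and put $s=4$. If $\lambda>\lambda_*$, put $\eta=1$ and $s=3$. Set $c=(\eta-1)q_0$, let $q$ be (10) truncated after $t^6$, and let $G(t)=t+\int_0^tq$. Here $b=\eta q_0^2>0$.

*The errors.* Take the cumulants (13), with zero odd cumulants. Since $y>0$ and $z>2y$, all three numbers in (14) are positive. They are, up to a positive factor, the non-trivial leading minors of the even and odd blocks of the Hankel matrix $(m_{i+j})_{0\le i,j\le4}$. This matrix is thus positive definite, and it remains so when $\kappa_2$ is slightly decreased.

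Numbers $m_0=1,m_1,\dots,m_8$ with a positive definite Hankel matrix are the moments of a distribution with finite support [4]. Take such a distribution for the decreased variance, symmetrize it, and restore the variance by adding an independent normal variable. This defines a symmetric $U$ with the cumulants (13).

*An approximate normal solution.* In (4), take $\mu_n=0$ and, for large $n$, the variance sequence
$$\bar v_n=1+\beta_1/n+\beta_2/n^2+\beta_3/n^3,\qquad\beta_1=1-c/2.$$
Then $F_n$ is odd in $t$, and its coefficients expand in integer powers of $1/n$. We have $F^{(0)}=O(t^9)$, $F^{(1)}=O(t^7)$ and $Q=0$. Since $q_0\ne\frac12$, we can choose $\beta_2$ with $P(q_0)=0$, so that $F^{(2)}=O(t^3)$.

If $s=3$, put $\beta_3=0$. If $s=4$, then (11) and (12) give $P'(q_0)=0$, so $F^{(2)}=O(t^5)$. Moreover $\beta_3$ enters the $n^{-3}$ term of $[t]F_n$ with the factor $2-\lambda\ne0$, and we choose it to cancel that term.

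In both cases $[t^{k-1}]F_n=O(n^{k/2-s-1})$ for all $k$. By (4), the variables $\bar Z_n=\sqrt{\bar v_n}N$ satisfy
$$E\,T_n^G\varphi(\bar Z_n)=E\varphi(\bar Z_{n+1})+O(n^{-s-1})\tag{15}$$
for every polynomial $\varphi$.

*The regression function.* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $|\theta|\le\frac12$ and $\delta>0$, put
$$g(x)=\chi(x/\delta)G(x)+\big(1-\chi(x/\delta)\big)(\lambda+\theta)x.$$
For small $\delta$ we have $|g(x)/x-\lambda|\le\frac12$. Thus Conditions 1–3 hold, $r=3$, and the moment bounds of Lemma 11 are uniform in $\theta$ and $\delta$.

Let $e_k(n)=EH_k(Z_n)-EH_k(\bar Z_n)$. This vanishes for $k=0$ and, by symmetry, for odd $k$. By (2) and (15),
$$e_k(n+1)=(1-k\nu/n)e_k(n)+O\Big(n^{-3/2}\max_{l\le M}|e_l(n)|+n^{-s-1}\Big),\tag{16}$$
where $M$ depends on $k$.

*The case $s=3$.* Take $\theta=0$. Since $2\nu>5/2$, five applications of Chung's lemma to (16) give $e_k(n)=O(n^{-5/2})$ for all $k$. A sixth gives $e_k(n)=O(n^{-3})$ for $k\ge4$.

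Now $EH_{2j}(\sqrt vN)=(2j-1)!!\,(v-1)^j$ and $\operatorname{var}Z_n-\bar v_n=e_2(n)$. Hence all Hermite moments of $Z_n$ are within $O(n^{-3})$ of those of the centered normal law with the same variance. Lemma 13(b) gives $D_n=O(n^{-3})$.

*The case $s=4$.* Here $\omega:=2\nu$ lies in $(2,3)$. The variance of $Z_n$ may contain a term $n^{-\omega}$, which we remove by the choice of $\theta$.

For an even polynomial $\varphi$, $T_n^G\varphi$ is a polynomial in $z^2$ and $1/n$. It begins with $\varphi+n^{-1}\mathcal L\varphi$, where $\mathcal LH_k=-k\nu H_k$. For $j=1,2,3$, the operator $\mathcal L+\omega-j$ is invertible on even polynomials. We can therefore successively choose even polynomials $\varphi_j$ such that $\Psi_n=H_2+\sum_{j=1}^3n^{-j}\varphi_j$ satisfies
$$(n+1)^\omega T_n^G\Psi_{n+1}-n^\omega\Psi_n=O\big(n^{\omega-5}(1+|z|)^M\big).\tag{17}$$
Put $w_n(z)=1-\chi(z/(\delta\sqrt n))$. By the definition of $g$, uniformly in $\theta$ and $\delta$,
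$$(T_n^g-T_n^G)\Psi_{n+1}(z)=-\frac{w_n(z)}n\Big(2\theta z^2+O\big(n^{-1}(1+|z|)^M\big)\Big).$$
The moment bounds give $E[w_n(Z_n)(1+|Z_n|)^M]\le C\min\{1,(n\delta^2)^{-5}\}$. So $\Theta_n=n^\omega E\Psi_n(Z_n)$ satisfies
$$\Theta_{n+1}-\Theta_n=-2\theta n^{\omega-1}E[w_n(Z_n)Z_n^2]+O\big(n^{\omega-2}\min\{1,(n\delta^2)^{-5}\}+n^{\omega-5}\big).\tag{18}$$
For fixed $\delta$, these increments are summable uniformly in $\theta$, and each $\Theta_n$ is continuous in $\theta$. The limit $\Theta(\theta)$ is therefore continuous, and
$$\Theta(\theta)=-2\theta\sum_nn^{\omega-1}E[w_n(Z_n)Z_n^2]+O(\delta^{2-2\omega}).$$

For $n\ge3$ we have $EX_{n+1}^2\ge(1-3/n)^2EX_n^2+2\nu/n^2$. Hence $EZ_n^2\ge c_0>0$ for $n\ge6$, uniformly in $\theta$ and $\delta$. Also $w_n(z)z^2\ge z^2-4n\delta^2$. The terms with $n\le c_0/(8\delta^2)$ show that the last sum is at least a positive constant times $\delta^{-2\omega}$. For small $\delta$ it follows that $\Theta(\frac12)<0<\Theta(-\frac12)$.

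Fix such a $\delta$ and choose $\theta$ with $\Theta(\theta)=0$. Summing (18) from $n$ to infinity gives $E\Psi_n(Z_n)=O(n^{-4})$.

By (15) and (17), the increments of $n^\omega E\Psi_n(\bar Z_n)$ are $O(n^{\omega-5})$. Since $E\Psi_n(\bar Z_n)$ is a polynomial in $1/n$ and $\omega$ is not an integer, it is $O(n^{-4})$ as well. Subtraction gives
$$e_2(n)=O\Big(n^{-1}\max_{l\le M}|e_l(n)|+n^{-4}\Big).\tag{19}$$
Suppose all $e_k(n)$ are $O(n^{-\gamma})$ with $0\le\gamma\le7/2$. Then they are all $O(n^{-\gamma-1/2})$. For $k=2$ this follows from (19). For $k\ge4$ it follows from (16) and Chung's lemma, because $k\nu>4$. After eight steps, $e_k(n)=O(n^{-4})$ for all $k$, and Lemma 13(b) gives $D_n=O(n^{-4})$. □

*Proof of Corollary 8.* The conclusion of the implication says that $r\ge j+2$. If $\Delta_n=o(n^{-j/2})$, Theorem 4 excludes every $r\le j+1$ other than $r=3$. For $j=1$ nothing more is needed, and for $j\ge8$ Theorem 5 excludes $r=3$. For $2\le j\le7$, Theorem 6 with $aA=7/4$ gives a counterexample. □

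*Proof of Proposition 9.* The case $r\ge4$ was settled in the proof of Theorem 4. Let $r=2$ and suppose $\liminf n^{13/2}\Delta_n^*=0$. Then (8) holds with $S=13$, and $q'(0)=2g_2\ne0$ by (6). The local inverse $t=T(x)$ of $x=q(t)$ satisfies
$$xT'(x)\big((x+c)T(x)-2\alpha_1\big)=1+O\big((x-q_0)^{13}\big),\qquad TP+Q=O\big((x-q_0)^{11}\big).$$
Let $j\ge0$ be the order of vanishing of the cubic $P$ at $q_0$, and put $P_1=P/(x-q_0)^j$. Then $R=-Q/P$ equals $T+O((x-q_0)^{11-j})$. It can be written with denominator $P_1$, and it is $O(1/x)$ at infinity. The rational function
$$\mathcal E(x)=xR'(x)\big((x+c)R(x)-2\alpha_1\big)-1$$
therefore tends to $-1$ at infinity. So $P_1^3\mathcal E$ is a non-zero polynomial of degree $9-3j$. But it vanishes at $q_0$ to order at least $10-j$, a contradiction.

Together with Theorem 5, these bounds show that decay faster than every power forces $r=\infty$. Then $A_j=0$ for $j\ge2$, and $V$ is normal because the normal law is determined by its moments. □
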